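\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{setting}{Setting}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
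\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The Minimax Rate of Mendelian Randomization under\\ Instrument-Outcome Confounding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population stratification confounds genetic instruments with the outcome, even when it is too weak for principal components to detect. Recent work shows that invariance across environments can identify a valid instrument, but not how accurately the causal effect can then be estimated. We determine the minimax rate. With $n$ individuals, $m\lesssim n$ variants and a latent confounder of unknown dimension and strength, it is $(m/n)^{1/4}/\log m$. If genetic effects are unrelated to ancestry and $n\le m^2$, it is the square of this. One polynomial-time estimator attains both rates. It applies to discrete genotypes, for which a single cohort can replace multiple environments. We also show that consistent estimation needs $n\ge m^{1-o(1)}$, whereas $n\gg\sqrt m$ suffices for valid instruments. Finally, when $n\asymp m$, every method that learns a strong instrument without using the outcome is inconsistent in the worst case.
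\end{abstract}

\section{Introduction}

Mendelian Randomization (MR) estimates the effect of an exposure on an outcome by treating genetic variants as instrumental variables (IVs) \citep{sanderson}. Ancestry affects both allele frequencies and living conditions, so the variants are themselves confounded with the outcome. The standard remedy is to adjust for principal components \citep{price}. With $n$ individuals and $m$ variants, however, principal components miss structure whose eigenvalue lies below about $\sqrt{m/n}$ \citep{bbp,patterson}, and residual structure can still bias polygenic scores \citep{zaidi}.

\citet{huang} propose to compare environments instead. They model the variants as a mixture of an invariant valid component and a varying confounded one, and give conditions under which the exact distributions identify the valid component. This leaves open the question that decides whether a study can succeed: how accurately can the causal effect be estimated from a finite sample with many variants? We answer it up to constant factors.

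\subsection{Contributions and Overview}

We assume that some unknown linear score of the variants is a relevant and nearly valid instrument, and that the confounded directions change in variance across environments (Section~\ref{sec:setup}). The confounder may have any dimension and may act nonlinearly on the variants. We assume no eigengap, sparsity or invertible mixing. For genotypes under random mating, the second environment can be built from the first. Our main result (Section~\ref{sec:main}) is that the minimax error for the causal effect has order
\begin{equation}\label{eq:rate}
r=r_{n,m}\coloneqq\frac{\log\bigl(1+(m/n)^{1/4}\bigr)}{\log m}.
\end{equation}
Under a random-effects model for the exposure, and for $n\le m^2$, it has order $r^2$. When $n\ll m$, the upper bounds require the structure to have bounded eigenvalues. The lower bounds hold in the model of \citet{huang} with linear mixing and any fixed number of environments, and also for binomial genotypes.

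Three consequences follow. First, $r\to0$ when $n\asymp m$, so the bias from structure that principal components cannot see can be removed. Second, removing it is expensive: the error falls only like $n^{-1/4}$ as the sample grows, and it stays bounded away from zero if $n\le m^{1-\varepsilon}$. Third, the rate cannot be reached by first learning a strong instrument, whatever encoder is used (Section~\ref{sec:goodbad}). Auxiliary lemmas are in Appendix~\ref{app:lemmas} and the main proofs are in Appendix~\ref{app:proofs}.

\subsection{Other Related Works}

\textbf{Many Instruments and Hidden Factors.}
With $m$ valid instruments of constant total strength, split-sample and jackknife estimators have error of order $n^{-1/2}+\sqrt m/n$ \citep{angrist,chao}. Methods for invalid instruments typically require the violations to be sparse \citep{kang} or unrelated to instrument strength \citep{bowden}. Stratification need not satisfy either condition. Spectral deconfounding \citep{cevid} treats sparse regression with dense confounding, and our first step is a shrinkage of that type. \citet{armstrong} allow weak factors in panel regression, where the regressor is exogenous given the factors.

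\textbf{Finite Samples in Representation Learning.}
The identification theory of \citet{huang} builds on \citet{ahuja}. Differences of covariance matrices across environments were used earlier by \citet{backshift}. \citet{acarturk} and \citet{lee} bound the error in recovering a linearly mixed representation from interventions, under non-degeneracy conditions. In our setting the confounder need not be recoverable.

\textbf{Estimation of Functionals.}
Polynomial approximation, paired with moment matching for the lower bound, goes back to \citet{lepski}; see also \citet{wuyang}. The closest work technically is \citet{kong}. They estimate explained variance in regression by combining unbiased estimates of powers of an unknown covariance matrix, and give lower bounds for each fixed accuracy. We take this idea from them. Their error bound has a factor $J^{O(J)}$ at degree $J$, whereas a sharp rate needs $C^J$. We obtain this by averaging over all orders of multiplication and showing that crossing terms are small, a phenomenon familiar from \citet{bandeira}. The average is computed as in color coding \citep{alon}. We know of no earlier minimax rate for IV estimation with latently confounded instruments.

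\section{Motivation and Problem Setup}\label{sec:setup}

\begin{notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. For random variables, $\|\cdot\|_p$ is the $L^p$ norm and $\|\cdot\|_{\psi_2}$ the sub-Gaussian norm. Let $(J)_d\coloneqq J!/(J-d)!$, let $T_J$ be the Chebyshev polynomial of degree $J$, and set $\delta\coloneqq\sqrt{m/n}$. Positive constants $c,C$ may change between lines and depend only on $\kappa$ and $K$ below. Every $o(1)$ refers to $m\to\infty$ and is uniform in $n$, the law and the estimator.
\end{notation}

\subsection{Stratification below the Detection Threshold}

\begin{example}\label{ex:spike}
Let $Z=W+\sqrt\lambda\,uV$, where $W\sim\cN(0,I_m)$ and $V\sim\cN(0,1)$ are independent and $|u|=1$. Let $D=\beta^\top Z+V$ and $Y=\theta D+V$. The polygenic score with ideal weights $\Cov(Z,D)$ has covariance
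\[
(1+\lambda)\sqrt\lambda\,u^\top\beta+\lambda
\]
with the error $Y-\theta D$. Take $\lambda=\delta/2$ and $n\ge m$, so that principal components miss $u$. This covariance has order $(m/n)^{1/4}$ if $u^\top\beta\asymp1$, as may happen under selection. It has order $(m/n)^{1/2}$ if $u^\top\beta=0$.
\end{example}

We will see that these two powers are unavoidable, and that exactly a factor $\log m$, respectively $\log^2m$, can be gained.

\subsection{Problem Setup}

\begin{setting}\label{set:main}
Fix $K\ge2$, $\kappa\ge1$ and known weights $w_1,\dots,w_K$, whose positive entries sum to $1$ and whose negative entries sum to $-1$. We observe $n$ i.i.d.\ copies of $(Z^{(1)},\dots,Z^{(K)},D,Y)$, whose components may be dependent. Here $Z^{(k)}\in\R^m$ is the candidate instrument in environment $k$. The scalar exposure and outcome belong to the same individual as $Z\coloneqq Z^{(1)}$, and
\[
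Y=\theta D+U .
\]
For a latent variable $V$ with values in an arbitrary measurable space, define
\[
W\coloneqq Z-\E[Z\mid V],\qquad S\coloneqq\Cov(\E[Z\mid V]),\qquad \Delta\coloneqq\sum_kw_k\Cov(Z^{(k)}).
\]
The class $\cP(\kappa,\tau)$ consists of the models with the following properties.
\begin{enumerate}[label=(\arabic*),itemsep=3pt]
\item \textbf{Validity given $V$:} $\Cov(W,U)=0$.
\item \textbf{Variability:} $S\preceq\kappa\Delta$.
\item \textbf{Relevance:} some unit vector $a$ has $a^\top\Delta a\le\tau^2$ and $\Cov(a^\top Z,D)\ge1/\kappa$.
\item \textbf{Regularity:} $|\theta|,\|D\|_4,\|U\|_4\le\kappa$ and $\tr\Delta\le\kappa m$. For all $x$ and $k$,
\[
\|x^\top(Z^{(k)}-\E Z^{(k)})\|_{\psi_2}^2\le\kappa\,x^\top(I+\Delta)x .
\]
If $n<m/\kappa$, we also require $\|\Delta\|\le\kappa$.
\end{enumerate}
\end{setting}

Write $\Gamma_D\coloneqq\Cov(Z,D)$, $\Gamma_U\coloneqq\Cov(Z,U)$ and $\beta\coloneqq\Cov(W,D)$. The vectors $\Gamma_U$ and $\Gamma_D-\beta$ are the covariances of $\E[Z\mid V]$ with $U$ and $D$. The Cauchy--Schwarz inequality therefore gives, for all $x$,
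\begin{equation}\label{eq:dom}
\max\bigl\{|x^\top\Gamma_U|,\ |x^\top(\Gamma_D-\beta)|\bigr\}\le\kappa^{3/2}\sqrt{x^\top\Delta x}.
\end{equation}
In particular, the unknown score $a^\top Z$ satisfies the IV moment restriction up to $O(\tau)$. Every single variant may be invalid. For $n\ge m/\kappa$, the eigenvalues of $\Delta$ may range from $0$ to order $m$, so continental and fine-scale structure can be present together.

\begin{example}[Linear mixing]
In Setting~2.1 of \citet{huang}, let the mixing be linear and invertible, and let $\Cov(V^{(2)})\succeq(1+1/\kappa)\Cov(V^{(1)})$. This is a quantitative form of the shift in their Example~C.1. Conditions (1) and (2) hold with $w=(-1,1)$. Condition (3) holds with $\tau=0$ when their invariant component is sufficiently correlated with the exposure.
\end{example}

For genotypes, variability follows from the classical excess of homozygotes in a structured population \citep{wahlund}. No population labels are needed.

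\begin{proposition}[A second environment from one cohort]\label{prop:cohort}
Let $Z=h+h'$, where the haplotypes $h,h'\in\{0,1\}^m$ are i.i.d.\ given $V$. Then $Z^{(2)}\coloneqq h-h'$ and $w=(1,-1)$ give $\Delta=S$. If the loci are also independent given $V$, the same holds for $Z^{(2)}_l\coloneqq\sigma_l\mathbf 1\{Z_l=1\}$ with independent random signs $\sigma_l$.
\end{proposition}

The first construction uses phased data and allows linkage disequilibrium. The second uses only the genotypes. In both, the allele frequencies may be arbitrary functions of $V$.

Setting~\ref{set:main} lets the genetic effects align with ancestry. The next definition rules this out, as the usual random-effects model for a polygenic trait does.

\begin{definition}[Neutral prior]
A prior on $\cP(\kappa,\tau)$ is \emph{neutral} if, conditionally on $\Gamma_U$ and on the law of $(Z^{(1)},\dots,Z^{(K)})$, the expectation of $\beta\beta^\top$ is at most $\kappa I/m$.
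\end{definition}

A neutral prior still allows $V$ to affect $D$ and $Y$ directly. Probabilities under a prior average over both the model and the data.

\section{Estimating Causal Effects with Confounded Instruments}\label{sec:main}

\subsection{Estimation via Polynomial Filtering}

By \eqref{eq:dom}, a good instrument should be concentrated on the small eigenvalues of $\Delta$. The sample version of $\Delta$ resolves eigenvalues only down to order $\delta$. Polynomials in $\Delta$, however, can be estimated without bias, and a polynomial of degree $J$ can isolate a fraction $J^{-2}$ at the end of an interval. We use the Fej\'er polynomial
\[
F(t)\coloneqq\frac{1-T_J(1-2t)}{2J^2t}=\sum_{l=0}^{J-1}f_lt^l,\qquad F(\sin^2\phi)=\frac{\sin^2J\phi}{J^2\sin^2\phi}.
\]
The second formula shows that
\begin{equation}\label{eq:fejer}
0\le F(t)\le1\ \text{ and }\ tF(t)\le J^{-2}\ \text{ on }[0,1],\qquad F(t)\ge\tfrac13\ \text{ on }[0,J^{-2}].
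\end{equation}

\begin{definition}[Filtered IV estimator]\label{def:est}
Let $J\coloneqq\max\{1,\lfloor c_0\log m/\log(2+\delta)\rfloor\}$. Center the data by replacing disjoint pairs of observations by their differences divided by $\sqrt2$, and form four folds of size $\lfloor n/8\rfloor$. The \emph{sample contrast} of a set of observations is its average of $\sum_kw_kZ^{(k)}Z^{(k)\top}$.
\begin{enumerate}[itemsep=3pt]
\item Let $\widetilde\Delta$ be the sample contrast of fold 1. If $n\ge m/\kappa$, set $\Lambda\coloneqq C_0\delta$ and $M\coloneqq(2I+2\widetilde\Delta/\Lambda)^{-1/2}$. Otherwise set $\Lambda\coloneqq\kappa$ and $M\coloneqq I$.
\item Split fold 2 into $J$ equal blocks, discarding any remainder. With $\widehat\Delta_i$ the sample contrast of block $i$, set $\widehat A_i\coloneqq M\widehat\Delta_iM/\Lambda$ and
\[
\widehat F\coloneqq\sum_{l=0}^{J-1}\frac{f_l}{(J)_l}\sum_{i_1,\dots,i_l\text{ distinct}}\widehat A_{i_1}\cdots\widehat A_{i_l}.
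\]
\item Let $\widetilde\Gamma_D$ be the average of $ZD$ over fold 3, and set $\hat a\coloneqq M\widehat FM\widetilde\Gamma_D$.
\item Let $\hat\theta$ be the ratio $\sum_i(\hat a^\top Z_i)Y_i\big/\sum_i(\hat a^\top Z_i)D_i$ over fold 4, clipped to $[-\kappa,\kappa]$.
\end{enumerate}
If a step is undefined, set $\hat\theta\coloneqq0$.
\end{definition}

\begin{theorem}[Upper bound]\label{thm:upper}
There are constants $c_0,C_0,C$, depending only on $\kappa$ and $K$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Under every model in $\cP(\kappa,r)$, we have $\Prob(|\hat\theta-\theta|>Cr)=o(1)$.
\item If $n\le m^2$, then under every neutral prior on $\cP(\kappa,r)$, we have $\Prob(|\hat\theta-\theta|>Cr^2)=o(1)$.
\end{enumerate}
\end{theorem}

For $n\ge m/\kappa$, Step 1 shrinks all eigenvalues of $\Delta$ to $O(\delta)$, and Step 2 suppresses those above $\delta/J^2$. The price is a factor $C^J$ in the sampling noise. This noise carries a factor $m^{-1/2}$, so we can afford $J\asymp\log m$.

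\begin{remark}[Computation]
For $\mathcal I\subseteq\{1,\dots,J\}$, define $y_\emptyset\coloneqq M\widetilde\Gamma_D$ and $y_{\mathcal I}\coloneqq\sum_{i\in\mathcal I}\widehat A_iy_{\mathcal I\setminus\{i\}}$. Then $\widehat Fy_\emptyset=\sum_{|\mathcal I|<J}f_{|\mathcal I|}\,y_{\mathcal I}/(J)_{|\mathcal I|}$. This takes at most $J2^J=O(m^{c_0}\log m)$ matrix-vector products, so the estimator runs in polynomial time. It does not use the dimension of $V$, and it is the same in cases (i) and (ii).
\end{remark}

\subsection{Optimality of the Rate}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa$ exceed an absolute constant. There is $c>0$, depending only on $K$, such that the following hold for all weights $w$, all $n$ and all large $m$.
\begin{enumerate}[label=(\roman*)]
\item Under some prior on $\cP(\kappa,0)$, every estimator $\check\theta$ has $\Prob(|\check\theta-\theta|\ge cr)\ge\frac12-o(1)$.
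\item Under some neutral prior on $\cP(\kappa,0)$, every estimator has $\Prob(|\check\theta-\theta|\ge cr^2)\ge\frac12-o(1)$.
\end{enumerate}
The models in these priors are Gaussian, with $\|\Delta\|\le1$ and a confounder of dimension $O(\log m)$. The bounds persist if exposure and outcome are observed in every environment, with a common effect $\theta$.

With $\cP(\kappa,r)$ in place of $\cP(\kappa,0)$, (i) and (ii) also hold for a single cohort of genotypes that are independent $\operatorname{Binomial}(2,p_l(V))$ variables given $V$, with $Z^{(2)}$ as in Proposition~\ref{prop:cohort}.
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $r$ is the minimax rate on $\cP(\kappa,\tau)$ for every $\tau\le r$. In particular, uniformly consistent estimation on these classes is possible as $m\to\infty$ if and only if $n\ge m^{1-o(1)}$.

The proof hides $O(\log m)$ axes of ancestry below the detection threshold, with strengths placed at Chebyshev nodes. The prior is chosen so that the axes are almost exactly Gaussian given the genotypes. Their effects on $D$ and $Y$ then cancel the causal signal, and the data cannot distinguish $Y$ from $-Y$.

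\section{Good and Bad Use of Learned Instruments}\label{sec:goodbad}

A natural strategy is to learn a representation, fit a first stage on it, and apply the resulting instrument $\hat\varphi(Z)$ to new data. Polygenic scores corrected by principal components or mixed models have the same form. With unlimited new data, such a method returns
\[
\theta(\hat\varphi)\coloneqq\Cov(\hat\varphi(Z),Y)\big/\Cov(\hat\varphi(Z),D),
\]
where $\hat\varphi$ is held fixed and $(Z,D,Y)$ is a new individual. One would like $\hat\varphi(Z)$ to be both strong and valid. These aims conflict.

\begin{theorem}[Strong learned instruments are biased]\label{thm:strong}
Let $\kappa$ be as in Theorem~\ref{thm:lower} and fix $\gamma\in(0,1)$. There is $c_\gamma>0$ with the following property. Consider any rule that learns a function $\hat\varphi:\R^m\to\R$ from $n$ observations of instrument and exposure in each environment, without the outcomes. Under some Gaussian model in $\cP(\kappa,0)$ with a one-dimensional confounder, with probability $1-o(1)$,
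\[
|\Corr(\hat\varphi(Z),D)|\ge\gamma\quad\Longrightarrow\quad|\theta(\hat\varphi)-\theta|\ge c_\gamma\min\{1,(m/n)^{1/4}\}.
\]
\end{theorem}

The theorem places no restriction on the architecture or the loss. When $n\asymp m$, the bias does not vanish, although Theorem~\ref{thm:upper} estimates $\theta$ consistently. Our instrument $\hat a^\top Z$ also ignores the outcomes. It avoids this bias by accepting a weak first stage.

\section{Discussion}

We have determined the statistical cost of instrument-outcome confounding. Invariance makes the causal effect estimable even when the confounding lies below the detection threshold. But the required sample size rises from about $\sqrt m$ to about $m$, and no fixed number of further environments improves the worst case.

\textbf{Limitations and Future Work.}
The upper bound needs a constant causal effect, a nearly valid linear score and a semidefinite contrast. It therefore does not cover every nonlinear mixing considered by \citet{huang}. Proposition~\ref{prop:cohort} assumes random mating given $V$, and the sub-Gaussian condition excludes very rare, strongly differentiated groups. Our constants are far from optimized and we report no experiments, so the size of the logarithmic gain in current biobanks is unknown. We leave open the exact rates when $S$ has fixed rank, and when $n\ll m$ and $\|\Delta\|$ is unbounded.

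\appendix

\section{Additional Theoretical Results}\label{app:lemmas}

Throughout the appendices, $m$ is large. The differencing in Definition~\ref{def:est} preserves all covariances and the equation $Y=\theta D+U$, and changes the moment bounds by constant factors. In analyzing the estimator we therefore treat all variables as centered.

We use the following standard bound \citep[Theorem~5.39 and Remark~5.40]{vershynin}. Let $\xi_1,\dots,\xi_{n'}\in\R^p$ be i.i.d., with $\|x^\top\xi_1\|_{\psi_2}\le b|x|$ for all $x$. With probability at least $1-2e^{-t}$, and for an absolute constant $C$,
\begin{equation}\label{eq:cov}
\Bigl\|\frac1{n'}\sum_i\xi_i\xi_i^\top-\E\xi_1\xi_1^\top\Bigr\|\le Cb^2\Bigl(\sqrt{\frac{p+t}{n'}}+\frac{p+t}{n'}\Bigr).
\end{equation}

\begin{lemma}[Shrinkage]\label{lem:white}
For a suitable $C_0\ge1$ and every model in $\cP(\kappa,r)$, there is an event of probability $1-o(1)$ on which $M$ is well defined and, with $A\coloneqq M\Delta M/\Lambda$,
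\[
M^2\preceq I,\qquad 0\preceq A\preceq I,\qquad |M^{-1}a|^2\le6 .
\]
The event depends only on $\Delta$ and on the instruments in fold 1.
\end{lemma}

\begin{proof}
The case $n<m/\kappa$ is immediate, so assume $\delta\le\sqrt\kappa$. Let $\Omega\coloneqq I+\Delta$ and $|x|_\Omega^2\coloneqq x^\top\Omega x$. Apply \eqref{eq:cov} to each $\Omega^{-1/2}Z^{(k)}$ with $t=m$. With probability $1-o(1)$,
\[
|x^\top(\widetilde\Delta-\Delta)y|\le C_1\delta\,|x|_\Omega|y|_\Omega\quad\text{for all }x,y.
\]
Let $\mathcal E$ be the span of the eigenvectors of $\Delta$ with eigenvalue above $R\ge1$. Its dimension is at most $\kappa m/R$. Apply \eqref{eq:cov} to the projections onto $\mathcal E$, with $t=m/R$. If $R$ is a large constant, then with probability $1-o(1)$ we have $|x^\top(\widetilde\Delta-\Delta)x|\le|x|_\Omega^2/8$ on $\mathcal E$.

Write $x=x_1+x_2$ with $x_1\in\mathcal E$ and $x_2\perp\mathcal E$. Then $|x_1|_\Omega^2\le2x^\top\Delta x$ and $|x_2|_\Omega^2\le(1+R)|x|^2$. Hence
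\begin{align*}
|x^\top(\widetilde\Delta-\Delta)x|&\le\tfrac18|x_1|_\Omega^2+2C_1\delta|x_1|_\Omega|x_2|_\Omega+C_1\delta|x_2|_\Omega^2\\
&\le\tfrac14|x_1|_\Omega^2+(8C_1^2\delta^2+C_1\delta)|x_2|_\Omega^2\le\tfrac12x^\top\Delta x+\tfrac12\Lambda|x|^2
\end{align*}
if $C_0$ is large. Thus $I+\Delta/\Lambda\preceq M^{-2}\preceq3(I+\Delta/\Lambda)$. The left inequality gives $M^2+A\preceq I$. The right one gives the bound on $M^{-1}a$, because $a^\top\Delta a\le r^2\le\delta\le\Lambda$.
\end{proof}

The next lemma shows that products of noise matrices taken in different orders are nearly uncorrelated. Its sum has $d!$ terms, but the bound has no factorial.

\begin{lemma}[Permuted products]\label{lem:perm}
Let $N,N_1,\dots,N_d$ be i.i.d.\ centered symmetric $m\times m$ matrices, and let $\cT_{ijkl}\coloneqq\E[N_{ij}N_{kl}]$. Suppose that for all unit vectors $x,y$,
\begin{equation}\label{eq:tensor}
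\E(x^\top Ny)^2\le\sigma^2,\qquad\|\cT\|_F\le\sigma^2m,\qquad\Bigl\|\sum_ix_i\cT_{i\cdots}\Bigr\|_F\le\sigma^2m^{3/4}.
\end{equation}
Fix vectors $x,y$ and matrices $B_1,\dots,B_{d-1}$, all of norm at most one. For a permutation $\pi$, let $h_\pi\coloneqq x^\top N_{\pi(1)}B_1N_{\pi(2)}\cdots B_{d-1}N_{\pi(d)}y$. If $2d^2\le m^{1/24}$, then
\[
\sum_\pi|\E[h_{\mathrm{id}}h_\pi]|\le25\,d^{48}\,(\sigma^2m)^d/m .
\]
\end{lemma}

\begin{proof}
The first condition gives $\E|Nz|^2\le\sigma^2m|z|^2$ for fixed $z$. Iterating, $\E h_\pi^2\le(\sigma^2m)^d/m$. By Cauchy--Schwarz, each term of the sum obeys the same bound. We now find a better bound for most $\pi$.

\emph{A graph.} Take the vertices $1,\dots,d$ and four distinct leaves. Draw one path from a leaf through $1,\dots,d$ to a second leaf, and another from the third leaf through $\pi(1),\dots,\pi(d)$ to the fourth. Put $\cT$ on each inner vertex, $x$ or $y$ on each leaf, and the appropriate $B_i$ or the identity on each edge. By independence, $\E[h_{\mathrm{id}}h_\pi]$ is the full contraction of this network. The graph may have double edges but has no loops.

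Order the vertices in any way and contract them one at a time. At each stage we hold a tensor indexed by the edges that leave the processed vertices. To process a new vertex, we first apply the matrices on its edges to earlier vertices. We then apply its own tensor, viewed as a linear map from those edges to its remaining edges. The Frobenius norm grows by at most the operator norm of this map. For a leaf the norm is at most $1$, and for an inner vertex it is at most $\|\cT\|_F\le\sigma^2m$. Call an inner vertex \emph{odd} if one or three of its edges lead to earlier vertices. For an odd vertex the norm is at most $\sigma^2m^{3/4}$, by \eqref{eq:tensor} and the symmetries of $\cT$.

\emph{Choosing the order.} Call an inner vertex \emph{broken} if it has at least three distinct neighbors, and let $b$ be the number of broken vertices. Choose the order uniformly at random. A vertex with four neighbors is odd with probability $2/5$. A vertex with three neighbors is odd exactly when it falls between the two that are joined to it by single edges, which has probability $1/3$. So some order has at least $b/3$ odd vertices, and
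\[
|\E[h_{\mathrm{id}}h_\pi]|\le(\sigma^2m)^d\min\{m^{-1},m^{-b/12}\}.
\]

\emph{Counting.} The vertices $\pi(1)$ and $\pi(d)$ are broken. If $\pi(i)$ is not broken, it has the same neighbors on both paths, so $\pi(i+1)=2\pi(i)-\pi(i-1)$. Thus $\pi$ is determined by the $b$ broken positions, the value $\pi(1)$, and the values $\pi(i+1)$ at the $b-1$ broken positions $i<d$. At most $d^{2b}$ permutations therefore have $b$ broken vertices. Finally,
\[
\sum_{b\ge1}d^{2b}\min\{m^{-1},m^{-b/12}\}\le\frac{24d^{48}}m+\sum_{b>24}2^{-b}m^{-b/24}\le\frac{25d^{48}}m.\qedhere
\]
\end{proof}

\begin{lemma}[Accuracy of the filter]\label{lem:filter}
Let $c_0\le1/50$ be small enough, and suppose $(2+\delta)^J\le m^{c_0}$. Conditionally on fold 1, on the event of Lemma~\ref{lem:white}, all fixed vectors $x,y$ satisfy
\[
\bigl\|x^\top(\widehat F-F(A))y\bigr\|_2\le m^{-9/20}|x||y| .
\]
\end{lemma}

\begin{proof}
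Assume $|x|=|y|=1$. Since $\Lambda\le C$, we have $M(I+\Delta)M\preceq CI$. So $\xi^{(k)}\coloneqq MZ^{(k)}$ satisfies
\begin{equation}\label{eq:four}
\|z^\top\xi^{(k)}\|_4\le C|z|\ \text{ for all }z,\qquad\text{and hence}\qquad\E|\xi^{(k)}|^4\le Cm^2 .
\end{equation}
Let $G\coloneqq\sum_kw_k\xi^{(k)}\xi^{(k)\top}$. We check \eqref{eq:tensor} for $N=G-\E G$ with $\sigma^2=C$. The first condition follows from \eqref{eq:four}. With primes denoting independent copies,
\[
\|\cT\|_F^2=\E[\tr(NN')^2],\qquad\Bigl\|\sum_ix_i\cT_{i\cdots}\Bigr\|_F^2=\E[x^\top NN'x\cdot\tr(NN')].
\]
It suffices to show that $\|\tr(NN')\|_2\le Cm$ and $\|x^\top NN'x\|_2\le C\sqrt m$. Both expressions are bilinear, and centering either argument is an orthogonal projection in $L^2$. We may thus replace $N,N'$ by $G,G'$, and then by single terms $\xi\xi^\top,\xi'\xi'^\top$. Conditioning on $\xi'$ and using \eqref{eq:four} gives the two bounds:
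\[
\E(\xi^\top\xi')^4\le Cm^2,\qquad\E[(x^\top\xi)^2(\xi^\top\xi')^2(x^\top\xi')^2]\le C\,\E[|\xi'|^2(x^\top\xi')^2]\le Cm .
\]

The hypothesis gives $J\le\log m$ and $n\ge m^{1-2c_0}$, so each block has at least $cn/J$ observations. Averaging divides $\cT$ by the block size. Hence the matrices $N_i\coloneqq\widehat A_i-A$ satisfy \eqref{eq:tensor} with $\sigma^2=CJ/(n\Lambda^2)$. Since $\Lambda\ge\min\{1,\delta\}$, we have $\sigma^2m\le CJ(2+\delta)^2$.

Substitute $\widehat A_i=A+N_i$ in the $l$-th average in $x^\top\widehat Fy$. This gives $x^\top A^ly$ and fewer than $2^J$ terms of the form
\[
Q=\frac1{(J)_d}\sum_{i_1,\dots,i_d\text{ distinct}}x^\top A^{e_0}N_{i_1}A^{e_1}\cdots N_{i_d}A^{e_d}y,\qquad1\le d<J.
\]
Summands with different index sets are uncorrelated. Lemma~\ref{lem:perm} and $(J)_d\ge(J/e)^d$ give
\[
\E Q^2\le\frac{25d^{48}(\sigma^2m)^d}{(J)_d\,m}\le\frac{(C(2+\delta))^{2d}}m .
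\]
The zeros of $T_J(1-2t)$ are positive, so its coefficients alternate in sign and $\sum_l|f_l|\le T_J(3)\le6^J$. The norm in the statement is therefore at most
\[
12^J(C(2+\delta))^Jm^{-1/2}\le(2+\delta)^{CJ}m^{-1/2}\le m^{Cc_0-1/2}.
\]
Here $C$ does not depend on $c_0$, so a small $c_0$ gives the claim.
\end{proof}

The last lemma supplies the cancellation for the lower bound.

\begin{lemma}[Partial fractions at Chebyshev nodes]\label{lem:pf}
For $1\le j\le q$, let $\phi_j\coloneqq(2j-1)\pi/(4q)$ and $t_j\coloneqq\sin^2\phi_j$. Then $\sum_j1/t_j\le7q^2$. For any $x_1,\dots,x_q\in[0,1]$ there are numbers $c_j$ with $|c_j|\le2/j$ such that
\[
\psi(x)\coloneqq1-\sum_{j=1}^q\frac{c_j}{1-t_jx}=\prod_{j=1}^q\frac{t_j(x_j-x)}{1-t_jx}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $t_j\ge(2\phi_j/\pi)^2\ge j^2/(4q^2)$. The product tends to $1$ at infinity and has at most simple poles at the points $1/t_j$, so it has an expansion of this form. Let $p(t)\coloneqq T_q(1-2t)$, whose zeros are the $t_j$. Taking residues gives
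\[
c_j=-\frac{p(0)}{t_j\,p'(t_j)}\prod_{i=1}^q(1-t_jx_i).
\]
From $p(\sin^2\phi)=\cos2q\phi$ we get $p(0)=1$ and $|p'(t_j)|=2q/\sin2\phi_j$. Hence $|c_j|\le q^{-1}\cot\phi_j\le1/(q\phi_j)\le2/j$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:cohort}}

We have $\E[h-h'\mid V]=0$, so $\Cov(h-h')=2\,\E\Cov(h\mid V)=\E\Cov(Z\mid V)=\Cov(Z)-S$. For conditionally independent loci with frequencies $p_l(V)$, this matrix is diagonal with entries $\E[2p_l(1-p_l)]=\Prob(Z_l=1)$. That is also the covariance of $(\sigma_l\mathbf 1\{Z_l=1\})_l$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\log(2+\delta)>c_0\log m$, then $r\ge c_0/2$, and both claims follow from $|\hat\theta-\theta|\le2\kappa$. Otherwise $(2+\delta)^J\le m^{c_0}$. Checking the two cases of Step 1 gives
\begin{equation}\label{eq:scales}
\min\{1,\delta\}\le\Lambda\le C,\qquad Jr\le2c_0\sqrt\Lambda,\qquad\sqrt\Lambda/J\le Cr/c_0 .
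\end{equation}
Until $c_0$ is fixed below, the constants $C$ do not depend on it. Condition on fold 1 and on the event of Lemma~\ref{lem:white}. Put $g_D\coloneqq M\Gamma_D$ and $g_U\coloneqq M\Gamma_U$. By \eqref{eq:four} and \eqref{eq:dom},
\begin{equation}\label{eq:g}
|g_D|\le C,\qquad|x^\top g_U|\le C\sqrt\Lambda\,|A^{1/2}x|\quad\text{for all }x.
\end{equation}
Let $y\coloneqq M\widetilde\Gamma_D$, and let $x_U$ and $x_D$ be the averages of $MZU$ and $MZD$ over fold 4. Clipping can only reduce the error, so
\begin{equation}\label{eq:ratio}
|\hat\theta-\theta|\le|x_U^\top\widehat Fy|\big/|x_D^\top\widehat Fy| .
\end{equation}

\textbf{Sampling noise.} The objects $\widehat F$, $y$ and $(x_U,x_D)$ are independent. The vectors $y,x_D,x_U$ have means $g_D,g_D,g_U$, and covariances at most $CI/n$ by \eqref{eq:four}. Since $\delta^2\le\Lambda(2+\delta)^2$,
\[
\E|y|^2+\E|x_D|^2\le C(2+\delta)^2,\qquad\E|x_U|^2\le C\Lambda(2+\delta)^2 .
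\]
Lemma~\ref{lem:filter} gives $\|x_U^\top(\widehat F-F(A))y\|_2\le C\sqrt\Lambda\,(2+\delta)^2m^{-9/20}$. Since $\|F(A)\|\le1$, we also have
\[
\Var(x_U^\top F(A)y)\le C(\E|y|^2+|g_U|^2)/n\le C\Lambda(2+\delta)^4/m .
\]
The same bounds hold for $x_D$ with $1$ in place of $\Lambda$. Recall that $2+\delta\le m^{1/50}$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:noise}
|x_U^\top\widehat Fy-g_U^\top F(A)g_D|\le\sqrt\Lambda\,m^{-1/3},\qquad|x_D^\top\widehat Fy-g_D^\top F(A)g_D|\le m^{-1/3}.
\end{equation}

\textbf{The denominator.} Let $a'\coloneqq M^{-1}a$, and let $\Pi$ be the spectral projection of $A$ for $[0,J^{-2}]$. Since $a'^\top Aa'\le r^2/\Lambda$, \eqref{eq:scales} gives $|(I-\Pi)a'|\le Jr/\sqrt\Lambda\le2c_0$. Therefore
\[
1/\kappa\le a^\top\Gamma_D=a'^\top g_D\le\sqrt6\,|\Pi g_D|+2c_0|g_D| .
\]
Fix $c_0$ small enough for Lemma~\ref{lem:filter} and to make the last term at most $1/(2\kappa)$. By \eqref{eq:fejer},
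\begin{equation}\label{eq:denom}
g_D^\top F(A)g_D\ge|\Pi g_D|^2/3\ge1/(72\kappa^2).
\end{equation}

\textbf{Part (i).} By \eqref{eq:g} and \eqref{eq:fejer},
\[
|g_U^\top F(A)g_D|\le C\sqrt\Lambda\,\|A^{1/2}F(A)\|\le C\sqrt\Lambda/J .
\]
Combining this with \eqref{eq:scales} and \eqref{eq:ratio}--\eqref{eq:denom} gives $|\hat\theta-\theta|\le C\sqrt\Lambda/J\le Cr$ with probability $1-o(1)$.

\textbf{Part (ii).} Let $v\coloneqq MF(A)g_U$, so that $g_U^\top F(A)g_D=v^\top(\Gamma_D-\beta)+v^\top\beta$. By \eqref{eq:dom}, \eqref{eq:g} and \eqref{eq:fejer},
\[
|v^\top(\Gamma_D-\beta)|\le C\sqrt\Lambda\,|A^{1/2}F(A)g_U|\le C\Lambda\|AF(A)\|\le C\Lambda/J^2 .
\]
Now average over the prior, conditionally on $\Gamma_U$ and on the law of the instruments. The instruments in fold 1 are then independent of $\beta$, and they determine both $v$ and the event of Lemma~\ref{lem:white}. On that event $|v|\le C\sqrt\Lambda$, so the conditional second moment of $v^\top\beta$ is at most $C\Lambda/m$. Thus $|v^\top\beta|\le\sqrt\Lambda\,m^{-1/3}$ with probability $1-o(1)$.

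Finally, $n\le m^2$ gives $\Lambda\ge m^{-1/2}$, so $\sqrt\Lambda\,m^{-1/3}\le\Lambda m^{-1/12}\le\Lambda/J^2$. Hence $|\hat\theta-\theta|\le C\Lambda/J^2\le Cr^2$ with probability $1-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $n\ge\sqrt m$. Indeed, for smaller $n$ the rate $r$ has constant order, and giving the estimator more data only helps it. Estimators may be randomized. In this proof, $C$ depends only on $K$, and not on the small constant $\rho\le1/100$ that is chosen in Step 4.

\textbf{Step 1: The observed laws.} Let $\ell\coloneqq\lceil\log m/\log(2+\delta)\rceil$ and $q\coloneqq2\ell+1$. If $n\ge m$, let all $x_j$ be $0$. If $n<m$, let the list $x_1,\dots,x_q$ contain $0$ once, and $\rho$ and $\rho/2$ each $\ell$ times. Take $t_j$, $c_j$ and $\psi$ from Lemma~\ref{lem:pf}, and set
\[
\bar\delta\coloneqq\min\{1,\delta\},\qquad\lambda_j\coloneqq\rho\bar\delta t_j,\qquad\omega\coloneqq\sqrt{\rho\bar\delta/7}\,\big/\,q .
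\]
Then $\sum_j1/\lambda_j\le\omega^{-2}$ and $\omega\ge c\sqrt\rho\,r$. Let $\alpha\coloneqq1$ for part (i) and $\alpha\coloneqq\omega/4$ for part (ii), and put $\vartheta\coloneqq\alpha\omega/12$. It suffices to show that $\theta=\vartheta$ and $\theta=-\vartheta$ cannot be distinguished.

Let $\cU$ be the set of $m\times q$ matrices $(u_1,\dots,u_q)$ with operator norm at most $3$ and entries at most $m^{-1/3}$ in absolute value. For such a matrix, let $B\coloneqq\sum_j\lambda_ju_ju_j^\top$, so that $\|B\|\le9\rho\bar\delta\le1/10$. Let $\Pi_0$ be the projection onto $\ker B$. Call $u_0\in\R^m$ \emph{admissible} if $|u_0|\le2$ and $|\Pi_0u_0|\ge1/2$. Define
\[
b_D\coloneqq u_0+\sum_{j=1}^q\frac\alpha j\,u_j,\qquad b_Y\coloneqq\vartheta\Bigl(u_0-\sum_{j=1}^q\frac{jc_j}\alpha\,u_j\Bigr).
\]
Let $s_k\coloneqq1$ if $w_k>0$ and $s_k\coloneqq1/2$ otherwise. The environments are independent. In environment $k$, with $\Sigma_k\coloneqq(I-s_kB)^{-1}$ and independent standard normal errors $\eta,\epsilon$,
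\begin{equation}\label{eq:obs}
Z\sim\cN(0,\Sigma_k),\qquad D=b_D^\top Z+\eta,\qquad Y=b_Y^\top Z+\epsilon .
\end{equation}

\textbf{Step 2: A causal model with effect $\vartheta$.} Let $\beta\coloneqq b_D$ for part (i) and $\beta\coloneqq u_0$ for part (ii). Let $\mathbf b$ be the $m\times2$ matrix with columns $b_Y-\vartheta b_D$ and $b_D-\beta$. Each column has the form $b=\sum_{j\ge1}g_ju_j$ with $|g_j|\le\omega/4$. By Cauchy--Schwarz, $(x^\top b)^2\le x^\top Bx/16$ for all $x$. So $b$ lies in the range of $B$ and $b^\top B^+b\le1/16$, where $B^+$ is the pseudoinverse. Consequently,
\[
Q_k\coloneqq\mathbf b^\top(s_kB)^+\mathbf b\preceq\tfrac14I\preceq\Xi\coloneqq\Cov\bigl((\epsilon-\vartheta\eta,\ \eta)\bigr).
\]
Take independent $W\sim\cN(0,I)$, $V\sim\cN(0,\Sigma_k-I)$ and $\zeta\sim\cN(0,\Xi-Q_k)$, and set
\[
Z=W+V,\qquad H=\mathbf b^\top(s_kB)^+V+\zeta,\qquad D=\beta^\top Z+H_2,\qquad Y=\vartheta D+H_1 .
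\]
Given $Z$, we have $V\sim\cN(s_kBZ,s_kB)$, and hence $H\sim\cN(\mathbf b^\top Z,\Xi)$. This reproduces \eqref{eq:obs}.

We check Setting~\ref{set:main}. Here $\E[Z\mid V]=V$ and $\Cov(W,D)=\beta$. Condition (1) holds because $W$ is independent of $U=H_1$. Condition (2) holds because
\[
\Delta=(I-B)^{-1}-(I-B/2)^{-1}\succeq\tfrac12B(I-B)^{-1}\succeq S/2 .
\]
The vector $a\coloneqq\Pi_0u_0/|\Pi_0u_0|$ has $\Delta a=0$ and $\Cov(a^\top Z,D)=|\Pi_0u_0|\ge1/2$, which is (3). Condition (4) follows from $I\preceq\Sigma_k\preceq2I$, $|b_D|\le6$ and $|b_Y-\vartheta b_D|\le1$. Replacing $Y$ by $-Y$ gives a model in the same class with effect $-\vartheta$.

The variable $V$ lies in a subspace of dimension at most $q$. Moreover, $\Pi_0Z$ is invariant and independent of $((I-\Pi_0)Z,H)$. These models are therefore instances of the setting of \citet{huang}, with orthogonal mixing.

\textbf{Step 3: A prior with a Gaussian posterior.} Let $\iota\coloneqq\mathbf 1\{n\ge m\}$. Give $(u_1,\dots,u_q)$ the density on the compact set $\cU$ that is proportional to
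\[
\exp\Bigl(-\frac m2\sum_{j=1}^q|u_j|^2\Bigr)\prod_k\det(I-s_kB)^{-n/2}\exp\Bigl(-\frac{\iota ns_k}2\tr B\Bigr).
\]
Then draw $u_0\sim\cN(0,I/m)$, conditioned to be admissible. The conditioning event has probability $1-o(1)$, uniformly over $\cU$. Finally, multiply $Y$ by an independent random sign. In part (ii) this prior is neutral: the sign and $(u_1,\dots,u_q)$ determine $\Gamma_U$ and the law of the instruments, and given them $\E[u_0u_0^\top]\preceq2I/m$.

Let $\bZ$ be the $Kn\times m$ matrix of all observed instruments, and let $\widehat\Sigma_k$ be the average of $ZZ^\top$ in environment $k$. The likelihood of $\bZ$ is proportional to
\[
\prod_k\det(I-s_kB)^{n/2}\exp\Bigl(\frac{ns_k}2\tr(B\widehat\Sigma_k)\Bigr).
\]
The determinants cancel. Given $\bZ$, the density of $(u_1,\dots,u_q)$ on $\cU$ is thus proportional to
\begin{equation}\label{eq:post}
\exp\Bigl(-\frac m2\sum_{j=1}^qu_j^\top(I-t_jX)u_j\Bigr),\qquad X\coloneqq\frac{\rho\bar\delta n}m\sum_ks_k(\widehat\Sigma_k-\iota I).
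\end{equation}

\textbf{Step 4: The spectrum of $X$.} The bounds in this step hold with probability $1-o(1)$, uniformly over $\cU$. If $n\ge m$, then \eqref{eq:cov} and $\|\Sigma_k-I\|\le\delta$ give $\|\widehat\Sigma_k-I\|\le C\delta$. Hence $\|X\|\le C\rho$.

If $n<m$, write each row of $\bZ$ as $\xi+(\Sigma_k^{1/2}-I)\xi$ with $\xi$ standard normal. Applying \eqref{eq:cov} to the $m$ columns of the matrix $\bZ_0$ with rows $\xi$ gives $\|\bZ_0\bZ_0^\top/m-I\|\le C/\delta$. Each $\Sigma_k^{1/2}-I$ has norm at most $1$ and rank at most $q\le n$, so \eqref{eq:cov} also gives $\|\bZ-\bZ_0\|\le C\sqrt n$. Therefore $\|\bZ\bZ^\top/m-I\|\le C/\delta$. Let $\mathbf s$ be the diagonal matrix that lists $s_k$ for each row. The nonzero eigenvalues of $X=\rho\,\bZ^\top\mathbf s\bZ/m$ are eigenvalues of $\rho\,\mathbf s^{1/2}\bZ\bZ^\top\mathbf s^{1/2}/m$. By Weyl's inequality, they lie within $C\rho/\delta$ of $\rho$ or $\rho/2$. Again $\|X\|\le C\rho$.

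Choose $\rho$ so that $C\rho\le1/12$ in these bounds. For every eigenvalue $x$ of $X$, Lemma~\ref{lem:pf} gives $|\psi(x)|\le\prod_j(2|x-x_j|)$, and each factor is at most $1/3$. If $n\ge m$, each factor is thus at most $1/(2+\delta)$. If $n<m$, either one factor vanishes or $\ell$ factors are at most $1/(6\delta)\le1/(2+\delta)$. So with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|X\|\le\tfrac12,\qquad\|\psi(X)\|\le(2+\delta)^{-\ell}\le1/m .
\end{equation}

\textbf{Step 5: The sign of $Y$ is undetectable.} Fix $\bZ$ satisfying \eqref{eq:good}, and consider independent vectors
\begin{equation}\label{eq:gauss}
u_0\sim\cN(0,I/m),\qquad u_j\sim\cN\bigl(0,(I-t_jX)^{-1}/m\bigr),\quad1\le j\le q .
\end{equation}
All these covariances are at most $2I/m$. The Gram matrix of $u_1,\dots,u_q$ has mean at most $2I$, and its expected squared Frobenius distance from the mean is at most $8q^2/m$. Each entry of each $u_j$ exceeds $m^{-1/3}$ in absolute value with probability at most $2\exp(-m^{1/3}/4)$. Hence $\cU$ has probability $1-o(1)$ under \eqref{eq:gauss}. By \eqref{eq:post}, the conditional law of $(u_0,\dots,u_q)$ given $\bZ$ is within $o(1)$ of \eqref{eq:gauss} in total variation. This used only $\|X\|\le1/2$.

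Under \eqref{eq:gauss}, the pair $(b_D,b_Y)$ is centered Gaussian, with $\Cov(b_D)\succeq I/m$, $\Cov(b_Y)\succeq\vartheta^2I/m$ and
\[
\Cov(b_D,b_Y)=\frac\vartheta m\Bigl(I-\sum_jc_j(I-t_jX)^{-1}\Bigr)=\frac\vartheta m\,\psi(X).
\]
Its $m$ canonical correlations are at most $1/m$, so its mutual information is at most $-\frac m2\log(1-m^{-2})\le1/m$. By Pinsker's inequality, its law is within $o(1)$ of the product of its marginals. That product is invariant under $b_Y\mapsto-b_Y$.

It follows that $(\bZ,b_D,b_Y)$ and $(\bZ,b_D,-b_Y)$ are at total variation distance $o(1)$. By \eqref{eq:obs}, the data under the two signs are generated from these two triples by the same Markov kernel, including the exposures and outcomes in all environments. Every estimator therefore fails to recover the sign of $\theta=\pm\vartheta$ with probability at least $1/2-o(1)$. This proves (i) and (ii).

\textbf{Step 6: Binomial genotypes.} Take $K=2$ and $w=(1,-1)$, and keep only environment 1. With an independent $\xi\sim\cN(0,I)$, define
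\[
\bar Z_l\coloneqq\mathbf 1\{Z_l+\xi_l>0\}+\mathbf 1\{Z_l-\xi_l>0\}.
\]
The variables $W_l\pm\xi_l$ are independent $\cN(0,2)$. So given $(V,\zeta)$, the $\bar Z_l$ are independent $\operatorname{Binomial}(2,\Phi(V_l/\sqrt2))$ variables, where $\Phi$ is the standard normal distribution function. The new data are a fixed randomization of the old, so Step 5 still applies. It remains to check the conditions for $\bar Z$, with contrast $\bar\Delta=\Cov(\E[\bar Z\mid V])$.

Condition (1) holds because $U$ is a function of $(V,\zeta)$, and (2) is Proposition~\ref{prop:cohort}. For (4), we have $\tr\bar\Delta\le m$. Hoeffding's inequality applies to $\bar Z-\E[\bar Z\mid V]$ and to the signed heterozygote indicators. Gaussian concentration applies to $\E[\bar Z\mid V]$, which is a $1$-Lipschitz function of $V$, and it also gives $\|\bar\Delta\|\le C$.

For (3), note that $\Var(V_l)\le2B_{ll}\le\bar\delta qm^{-2/3}$. We have $a^\top V=0$ and $|2\Phi(v/\sqrt2)-1-v/\sqrt\pi|\le|v|^3$. Hence
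\[
\sqrt{a^\top\bar\Delta a}\le\sum_l|a_l|\,\|V_l^3\|_2\le C(\bar\delta q)^{3/2}m^{-1/2}\le r .
\]
Let $\nu_l\coloneqq2/\sqrt{2\pi(2+\Var V_l)}$, which equals $\pi^{-1/2}-o(1)$ uniformly in $l$. Gaussian regression on $Z_l\pm\xi_l$ gives $\Cov(\bar Z_l,L)=\nu_l\Cov(Z_l,L)$ for every linear function $L$ of $(W,V,\zeta)$. Taking $L=D$ shows that $\Cov(a^\top\bar Z,D)\ge1/(2\sqrt\pi)-o(1)\ge1/4$.

Finally, $D-\beta^\top W$ is a function of $(V,\zeta)$. The new effect vector is therefore $\Cov(\bar Z,\beta^\top W)=(\nu_l\beta_l)_l$. The numbers $\nu_l\le1$, the law of $\bar Z$ and $\Cov(\bar Z,U)$ do not depend on $u_0$. The prior in part (ii) thus remains neutral. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}

Use the construction of Appendix~\ref{app:lower} with $q=1$, $x_1=0$, $\alpha=1$ and no random sign. Then $c_1=1$, $b_D=u_0+u_1$ and $b_Y=\vartheta(u_0-u_1)$, and the effect is $\theta=\vartheta=\sqrt{\rho\bar\delta/7}/12$. Constants $C$ again do not depend on $\rho$. Step 4 gives $\|X\|\le C\rho$, and hence $\|\psi(X)\|\le C\rho$, with probability $1-o(1)$.

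Let $\E_0$ denote expectation under $Z\sim\cN(0,I)$. Relative to this law, a new $Z$ has density
\[
\mathcal L(z)=\sqrt{1-\mu}\,\exp\Bigl(\frac{\mu\,(u_1^\top z)^2}{2|u_1|^2}\Bigr),\qquad\mu\coloneqq s_1\lambda_1|u_1|^2\le9\rho .
\]
Thus $\mathcal L\ge1/2$ and $(\E_0|\mathcal L-1|^4)^{1/4}\le C\rho$. If the correlation in the theorem is defined, then $\hat\varphi$ has finite positive variance under $\E_0$ as well. Normalize it so that $\E_0\hat\varphi=0$ and $\E_0\hat\varphi^2=1$. Its true variance is then at least $1/2$.

Let $v\coloneqq\E_0[Z\hat\varphi(Z)]$, with $v\coloneqq0$ if $\hat\varphi$ cannot be normalized. Then $|v|\le1$. By H\"older's inequality and $|b_Y|\le5\vartheta$,
\[
|\Cov(\hat\varphi(Z),Y)-v^\top b_Y|=\bigl|\E_0[\hat\varphi(Z)\,b_Y^\top Z\,(\mathcal L-1)]\bigr|\le C\rho\vartheta .
\]

The rule does not see the outcomes, so $v$ is a randomized function of $(\bZ,b_D)$. As in Step 5, we may replace the conditional law of $(u_0,u_1)$ by \eqref{eq:gauss}, at a cost of $o(1)$ in probability. Given $(\bZ,b_D)$, the vector $b_Y$ is then Gaussian. Its mean has norm at most $\vartheta\|\psi(X)\|\,|b_D|$, and its covariance is at most $3\vartheta^2I/m$. So $|v^\top b_Y|\le C\rho\vartheta$ with probability $1-o(1)$, and on this event $|\Cov(\hat\varphi(Z),Y)|\le C\rho\vartheta$.

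If $|\Corr(\hat\varphi(Z),D)|\ge\gamma$, then $|\Cov(\hat\varphi(Z),D)|\ge\gamma/\sqrt2$, since $\Var(D)\ge1$. Hence $|\theta(\hat\varphi)|\le C\rho\vartheta/\gamma\le\vartheta/2$ when $\rho$ is a small enough multiple of $\gamma$. This gives
\[
|\theta(\hat\varphi)-\theta|\ge\vartheta/2=c_\gamma\min\{1,(m/n)^{1/4}\}.
\]
The implication holds with probability $1-o(1)$ under the prior, and therefore under some model in its support. \qed

\end{document}
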